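\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PP}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\One}[1]{\mathbf{1}\left\{#1\right\}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\That}{\widehat{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\Qb}{\overline{Q}}
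\newcommand{\Wb}{\overline{W}}
\DeclareMathOperator{\Binomial}{Binomial}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Testing the stability of a black-box classifier:\\ the exact cost in labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An algorithm is stable if deleting one of its $n$ training points rarely changes its prediction. Kim and Barber showed that, with real-valued responses, an assumption-free black-box test needs order $n/\delta$ labeled points to certify that the probability of a change is at most $\delta$. Their argument leaves open the case of classification with plentiful unlabeled data. We show that in this case the barrier disappears. For every $\kappa>1$ there is a test that uses $\kappa n$ labels, $O(n)$ unlabeled points and polynomially many calls to the algorithm, is valid for every algorithm and every distribution, and has power tending to one whenever the instability probability tends to zero and the conditional class probabilities are bounded below. With $n$ labels no such test exists. We also find the exact threshold for small $\delta$: separating instability $\delta^\theta$ from instability $\delta$ takes $(\kappa^*+o(1))n$ labels, where $\kappa^*$ is the largest ratio of a power divergence to the Kullback--Leibler divergence between two label distributions.
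\end{abstract}

\section{Introduction}

Suppose that a learning algorithm $\alg$ is trained twice, once on $n$ data points and once with the last of them deleted, and that the two fitted models are compared at a new feature vector:
\[
\delta^* \ = \ \Prob\Big\{\ \big|\underbrace{\muh_n(X_{n+1})}_{\textnormal{All $n$ points}}-\underbrace{\muh_{n-1}(X_{n+1})}_{\textnormal{One point deleted}}\big|>\eps\ \Big\}.
\]
A bound on this type of quantity is the hypothesis behind the classical guarantees for leave-one-out error estimates \citep{RW78,BE02} and for the jackknife \citep{BCRT21}. For most algorithms in current use no such bound has been proved. One would therefore like to establish that $\delta^*\leq\delta$ by experiment, running $\alg$ as a black box and assuming nothing about it or about the data.

\citet{KB23} showed that this is very expensive. With real-valued responses, a test at level $\alpha$ needs about $n\log(1/\alpha)/\delta$ labeled points to have power near one, which is what it costs to repeat the whole experiment on disjoint batches. At $\alpha=\delta=0.05$ this is more than $58n$ labels. Their proof hides the instability behind a response value or a feature value that the test never encounters. In classification, however, every response value is known in advance, and features are often cheap. As Kim and Barber point out, their bound in terms of labels does not cover this setting, and the later bounds of \citet{LB24a} leave the same gap. It is not clear that the gap can be exploited. A set of $n$ unlabeled points has exponentially many labelings, and without assumptions we cannot learn which of them are plausible.

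In this work we determine the number of labels that the problem requires when there are finitely many classes and unlabeled data are available. All of our tests are valid for every algorithm and every distribution. Their power is guaranteed when the conditional class probabilities are bounded below, a condition that we show cannot be dropped. There are two main conclusions. First, at any fixed $\alpha$ and $\delta$, an arbitrarily small proportional surplus of labels is enough. For example, $1.01n$ labels and polynomially many calls suffice to certify every sequence of algorithms with $\delta^*\to0$, whereas $n$ labels do not. Second, as $\delta\to0$, the number of labels needed to certify all algorithms with $\delta^*\leq\delta^\theta$, for a fixed $\theta>1$, is a constant multiple of $n$ that does not depend on $\delta$ or $\alpha$. We compute this constant exactly. Above it the power tends to one, and below it no test beats random guessing in the worst case, even if it is given the algorithm's source code and the distribution of the features.

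\section{Background and framework}\label{sec:background}

Data points $Z=(X,Y)$ lie in $\R^d\times[K]$, where $[K]=\{1,\dots,K\}$ and $K\geq2$. An algorithm $\alg$ takes a finite dataset and a seed $\xi\in[0,1]$ and returns a function $\R^d\to\R$, such as a predicted class or a score. As in \citet{KB23}, algorithms are measurable and treat their training points symmetrically. We fix $\eps\geq0$ throughout, and take $n\geq2$.

\subsection{Algorithmic stability}

Write
\begin{equation}\label{eq:f}
f(z_1,\dots,z_n;x,\xi)=\One{\big|\alg[z_1,\dots,z_n;\xi](x)-\alg[z_1,\dots,z_{n-1};\xi](x)\big|>\eps}.
\end{equation}

\begin{definition}[\citealp{KB23}]
Let $\delta^*=\delta^*(\alg,P,n)=\E f(Z_1,\dots,Z_n;X_{n+1},\xi)$, where the data points are i.i.d.\ from $P$ and $\xi$ is an independent uniform seed. The triple $(\alg,P,n)$ is \emph{$(\eps,\delta)$-stable} if $\delta^*\leq\delta$.
\end{definition}

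\subsection{Hypothesis testing framework}

A test receives $N_\ell$ labeled points from $P$ and $N_u$ unlabeled points from the marginal $P_X$, all independent. It returns $\That\in\{0,1\}$, where $\That=1$ is a certificate of stability. Given $\alpha,\delta\in(0,1)$, we call the test \emph{valid} if
\begin{equation}\label{eq:valid}
\PP{\That=1}\leq\alpha\quad\textnormal{for every $\alg$ and every $P$ on $\R^d\times[K]$ with $\delta^*(\alg,P,n)>\delta$.}
\end{equation}
A \emph{black-box test} learns about $\alg$ only by running it on datasets and seeds of its own choosing and evaluating the resulting models; see \citet[Definition 2]{KB23}.

To describe power, let $\cS$ be the set of probability vectors on $[K]$, and for $c\in(0,1/K]$ let $\cS_c=\{w\in\cS:\min_y w_y\geq c\}$. Define
\[
\cP_c=\big\{P:\ \textnormal{the conditional law of $Y$ given $X$ lies in $\cS_c$ almost surely}\big\}.
\]
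This class imposes no smoothness, so the conditional law cannot be estimated uniformly over it when $c<1/K$. Membership in $\cP_c$ is never needed for validity.

\subsection{Known limits of black-box tests}

For real-valued responses, \citet[Theorem 2]{KB23} prove that every valid black-box test satisfies
\begin{equation}\label{eq:KB}
\PP{\That=1}\leq\alpha\left(\frac{1-\delta^*}{1-\delta}\right)^{\min\left\{\frac{N_\ell}{n},\,\frac{N_\ell+N_u}{n+1}\right\}}
\end{equation}
at every stable triple. They also show that a Binomial test on disjoint batches attains this bound in certain regimes. For a finite label set their argument yields only the exponent $(N_\ell+N_u)/(n+1)$. \citet{LB24a} treat finite spaces under a computational budget, but their bound in terms of $N_\ell$ is vacuous once the total number of training points passed to $\alg$ exceeds $K$. Thus, for classification, these results show that order $n\log(1/\alpha)/\delta$ \emph{features} are necessary, and do not determine how many of them must be labeled.

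\subsubsection{Other related work}

\citet{LB24b} prove an analogue of~\eqref{eq:KB} for the expected risk of an algorithm. One response to these hardness results is to enforce stability by bagging or ensembling \citep{SBW24,BS26}. Here the algorithm is left unchanged. Unlabeled data have been used to bound the error of a fitted model through its disagreement with a reference model \citep{Kaa05,BZG26}, and \citet{Tal26} studies their limits for evaluating a learned model. Our target $\delta^*$ is different, since it averages over training sets that were never drawn.

Several of our tools are borrowed. Replacing $P_X$ by the uniform law on a pooled sample is a standard transductive device; see \citet{DP26} for a recent use. Our main inequality is a nonlinear relative of reverse hypercontractivity \citep{Bor82,MOS13}, and it tensorizes by the same Minkowski argument. The usual inequality does not apply here, because its noise operator draws fresh labeled points from $P$. We build our operator from a least favorable pair, in the tradition of \citet{HS73} and \citet{GJN15}. The lower bound uses the soft covering argument of information theory \citep{Wyn75,HV93}. The polynomial test was suggested by the principle that a few exceptional coordinates account for the failures of concentration in product spaces, as in \citet{Tal95} and Bourgain's appendix to \citet{Fri99}.

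\section{The label complexity of black-box testing}\label{sec:main}

We first define the constant that governs the problem. We then construct a test that succeeds once $N_\ell/n$ exceeds this constant, and show that no test succeeds below it.

For probability vectors $v,w$ on a finite set, with $w$ positive, the power divergence of order $a>0$ is
\[
H_a(v\|w)=\frac{\sum_y v_y^aw_y^{1-a}-1}{a-1}\quad(a\neq1),\qquad H_1(v\|w)=\KL(v\|w).
\]

\begin{definition}[Critical ratio]
For $\theta>1$ and $c\in(0,1/K]$, let
\[
\kappa^*(\theta,c)=\sup_{v\in\cS,\ w\in\cS_c,\ v\neq w}\ \frac{H_{\theta/(\theta-1)}(v\|w)}{\KL(v\|w)}.
\]
\end{definition}

\noindent We verify in Appendix~\ref{app:div} that $\kappa^*$ is continuous in $\theta$ and that
\begin{equation}\label{eq:kappa_bounds}
\frac{\theta}{\theta-1}\ \leq\ \kappa^*(\theta,c)\ \leq\ \frac{\theta}{\theta-1}\,c^{-1/(\theta-1)}.
\end{equation}
In particular, it is finite, exceeds $1$, and tends to $1$ as $\theta\to\infty$.

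\subsection{The pooled test}\label{sec:test}

Fix a ratio $\kappa>1$ and set
\begin{equation}\label{eq:params}
N=\lceil\kappa n\rceil,\qquad \rho=1/\kappa,\qquad M=\left\lceil\frac{8\log(3/\alpha)}{\delta}\right\rceil.
\end{equation}
The test uses $N$ labeled points and at most $M(N+1)$ unlabeled points.

For each $i\in[N]$, form a \emph{pool} $(X_{i,1},\dots,X_{i,M})$ by inserting the labeled feature $X_i$ at a uniformly random position $I_i$ among $M-1$ fresh unlabeled features. Set aside $M$ further unlabeled features $X'_1,\dots,X'_M$, and draw seeds $\xi_1,\dots,\xi_M$. Let $\cG$ be the $\sigma$-field generated by the pools, these features and these seeds. The remaining information in the data is
\[
O_i=(I_i,Y_i)\in\Omega:=[M]\times[K],\qquad i\in[N].
\]
Let $\cQ$ be the set of laws on $\Omega$ whose first coordinate is uniform, and let $\cQ_c\subseteq\cQ$ consist of those whose conditional label distributions all lie in $\cS_c$. Given $\cG$, the $O_i$ are independent with laws $Q_i\in\cQ$, and $Q_i\in\cQ_c$ if $P\in\cP_c$.

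Add a symbol $*$, meaning ``skip this pool,'' and write $\Ob=\Omega\cup\{*\}$. For $Q\in\cQ$, let $\Qb$ be the law on $\Ob$ that draws from $Q$ with probability $\rho$ and equals $*$ otherwise. A string $\omega\in\Ob^N$ describes a dataset, in which an entry $\omega_i=(m,y)$ contributes the point $(X_{i,m},y)$. If there are at least $n$ such points, and $z_1,\dots,z_n$ are the first $n$ of them, define
\[
F(\omega)=\frac1M\sum_{m=1}^M f(z_1,\dots,z_n;X'_m,\xi_m).
\]
Otherwise set $F(\omega)=0$. Each value of $F$ costs at most $2M$ calls to $\alg$.

We will reduce $F$ to a single number by eliminating one coordinate at a time. For $g\geq0$ and $r\neq0$, write $\|g\|_{r,Q}=(\E_Qg^r)^{1/r}$. When $r<0$ and $g$ vanishes with positive probability, this is zero.

\begin{lemma}\label{lem:step}
Let $\theta>1$ and $u>0$, and suppose $\kappa\geq(e/c)^u\kappa^*(\theta,c)$. There is a measurable map $\Gamma$, taking each $g:\Ob\to[0,\infty)$ to a function $\Gamma g:\Omega\to[0,\infty)$, such that
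\begin{align}
\E_W[\Gamma g]&\leq\E_{\Wb}[g]&&\textnormal{for all }W\in\cQ_c,\label{eq:step_mean}\\
\|\Gamma g\|_{-u,Q}&\geq\|g\|_{1/\theta,\Qb}&&\textnormal{for all }Q\in\cQ.\label{eq:step_reverse}
\end{align}
\end{lemma}

\noindent The map is given explicitly in~\eqref{eq:Gamma}. To see what it must do, consider the obvious choice $\Gamma g(o)=\rho g(o)+(1-\rho)g(*)$, which corresponds to ordinary subsampling of the labeled data. It satisfies~\eqref{eq:step_mean}. It violates~\eqref{eq:step_reverse} when $g$ is supported on one point of the pool, because that point is unlikely to be the labeled one. This is the rare-point obstruction behind~\eqref{eq:KB}. But now the test can see the point and try every label on it. Under $\cQ_c$ each label has probability at least $c$, so part of the point's contribution can be spread over all outcomes without violating~\eqref{eq:step_mean}.

\begin{definition}[The pooled test]
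Set $V_N=F$, and for $i=N,\dots,1$ define
\begin{equation}\label{eq:recursion}
V_{i-1}(h)=\big[\Gamma V_i(h,\cdot)\big](O_i),\qquad h\in\Ob^{\,i-1}.
\end{equation}
Return $\That=\One{V_0<\tau}$, where $\tau=(\alpha/3)^{1/u}(\delta/4)^\theta$.
\end{definition}

\begin{theorem}\label{thm:upper}
Fix $\alpha,\delta\in(0,1)$, $c\in(0,1/K]$, $\theta>1$, $u>0$ and $\kappa\geq(e/c)^u\kappa^*(\theta,c)$. Suppose $N_\ell\geq N$ and $N_u\geq M(N+1)$, with $N,M$ as in~\eqref{eq:params}. Then the pooled test is a black-box test, makes finitely many calls to $\alg$, and satisfies the validity condition~\eqref{eq:valid}. Moreover, for every algorithm $\alg$ and every $P\in\cP_c$,
\[
\PP{\That=1}\ \geq\ 1-\left(\frac3\alpha\right)^{1/u}\left(\frac4\delta\right)^{\theta}\delta^*(\alg,P,n).
\]
\end{theorem}

\noindent Lemma~\ref{lem:step} and Theorem~\ref{thm:upper} are proved in Appendix~\ref{app:upper}. Both inequalities in the lemma pass through the $N$ steps of~\eqref{eq:recursion} without loss. The first gives $\E V_0\leq\delta^*$ on $\cP_c$. The second shows that, for any $P$ at all, $V_0$ is unlikely to be much smaller than $\delta^\theta$ when $\delta^*>\delta$. For bounded $\kappa$ and $\alpha,\delta\leq1/2$, the total number of features used is $O(n\log(1/\alpha)/\delta)$, which is optimal up to a constant by~\eqref{eq:KB}.

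\subsection{A bound on power for all valid tests}

The next result applies to a larger class of procedures. It allows the test to depend in any way on $\alg$ and on $P_X$.

\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1)$ and $c\in(0,1/K]$. The following statements hold for arbitrary $N_u$, even for tests that know the algorithm and the feature distribution.
\begin{enumerate}[label=(\alph*)]
\item Let $\theta>1$ and $0<\kappa<\kappa^*(\theta,c)$. Let $\delta_n\to0$ with $\log(1/\delta_n)=o(n)$. There are deterministic algorithms $\alg_n$ and distributions $P_n\in\cP_c$, with $\delta^*(\alg_n,P_n,n)\leq\delta_n^\theta$ for large $n$, at which any valid tests of $(\eps,\delta_n)$-stability using $N_\ell\leq\kappa n$ labels satisfy
\[
\limsup_{n\to\infty}\PP{\That=1}\leq\alpha.
\]
\item Let $\delta\in(0,1)$ be fixed. There are deterministic algorithms $\alg_n$ and distributions $P_n\in\cP_c$, with $\delta^*(\alg_n,P_n,n)\to0$, at which any valid tests of $(\eps,\delta)$-stability using $N_\ell\leq n$ labels satisfy
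\[
\limsup_{n\to\infty}\PP{\That=1}\leq\frac{\alpha}{1-\delta}.
\]
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:lower}. The hard algorithm screens a large number of features, and is unstable when one of them appears to be strongly associated with the label. If no feature is relevant, this almost never happens. If one feature is weakly relevant, it happens with probability greater than $\delta$. However, a typical sample of size $N_\ell$ is too small to distinguish the relevant feature from the many irrelevant ones.

\subsubsection{Optimality of the pooled test}

Together, the two theorems locate a sharp threshold.

\begin{corollary}\label{cor:threshold}
Fix $\alpha\in(0,1)$, $c\in(0,1/K]$ and $\theta>1$. Let $\delta=\delta_n\to0$ with $\log(1/\delta_n)=o(n)$, let $N_\ell/n\to\kappa$, and let $N_u\geq M(N_\ell+1)$. Then
\[
\lim_{n\to\infty}\ \sup_{\That}\ \inf_{\substack{\alg,\ P\in\cP_c:\\ \delta^*(\alg,P,n)\leq\delta_n^\theta}}\PP{\That=1}
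=\begin{cases}\alpha,&\textnormal{if }\kappa<\kappa^*(\theta,c),\\ 1,&\textnormal{if }\kappa>\kappa^*(\theta,c),\end{cases}
\]
where the supremum is over valid black-box tests.
\end{corollary}

\begin{proof}
The first case follows from Theorem~\ref{thm:lower}(a), applied at a ratio between $\kappa$ and $\kappa^*$, since a coin toss has power $\alpha$. In the second case, continuity gives $\theta'\in(1,\theta)$ and $u>0$ with $(e/c)^u\kappa^*(\theta',c)<\kappa$. Theorem~\ref{thm:upper}, applied at this smaller ratio, gives power $1-O(\delta_n^{\theta-\theta'})$.
\end{proof}

As an example, take $K=2$ and $\theta=2$, so that the numerator of $\kappa^*$ is the $\chi^2$ divergence. For $w_1<1/2$ we have $\KL(v\|w)\geq(v_1-w_1)^2\log\{(1-w_1)/w_1\}/(1-2w_1)$ \citep[Theorem 1]{Hoe63}, with equality at $v_1=1-w_1$. It follows that
\[
\kappa^*(2,c)=\frac{2\sinh x}{x},\qquad x=\log\frac{1-c}{c},
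\]
for $c<1/2$. At $c=0.1$ the threshold is about $4.05n$ labels, whereas the Binomial test needs about $n\log(1/\alpha)/\delta$.

\subsubsection{Ratios close to one}

If a certificate is to be used for a deployed model, we want to train on as many of the labels as possible. Take $\theta=1+1/u$ in Theorem~\ref{thm:upper}. By~\eqref{eq:kappa_bounds} we may use $\kappa=(e/c)^{2u}$, and the power is at least
\[
1-\frac4\delta\left(\frac{12}{\alpha\delta}\right)^{1/u}\delta^*.
\]
Fix $\alpha$, $\delta$ and $c$, and let $\eta_n\to0$. Choosing $u=2\log\{12/(\alpha\delta)\}/\log(1/\eta_n)$ shows that
\[
N_\ell=n\left(1+O\left(\frac{1}{\log(1/\eta_n)}\right)\right)
\]
labels give power tending to one, uniformly over all $\alg$ and $P\in\cP_c$ with $\delta^*\leq\eta_n$. By Theorem~\ref{thm:lower}(b), some surplus is necessary: at $N_\ell=n$ the value $\alpha/(1-\delta)$ from~\eqref{eq:KB} remains a barrier.

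\section{Extensions}

We next consider the number of calls to $\alg$, the condition $P\in\cP_c$, and algorithms whose instability does not tend to zero.

\subsection{Tests with polynomially many calls}

The pooled test evaluates $F$ at exponentially many strings. If we give up the sharp constant, it is enough to consider random subsamples of the labeled data into which a bounded number of unlabeled points have been inserted, with all possible labels. The resulting test does not need to know $c$. It also has power for noiseless labels, provided that stability survives a few label changes. To state this, define
\[
\delta^{(s)}(\alg,P,n)=\E\Big[\max_{z_1,\dots,z_n}f(z_1,\dots,z_n;X_{n+1},\xi)\Big],
\]
where the maximum is over datasets obtained from $Z_1,\dots,Z_n$ by changing at most $s$ labels.

\begin{theorem}\label{thm:poly}
Fix $\alpha,\delta\in(0,1)$ and $\kappa>1$. There are constants $s$ and $C$, depending only on $(\alpha,\delta,\kappa,K)$, with the following property. For every $n$, if $N_\ell\geq N$ and $N_u\geq M(N+1)$, there is a black-box test that makes at most $C(n\log n)^{s+1}$ calls to $\alg$, satisfies~\eqref{eq:valid}, and has power
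\begin{align}
\PP{\That=1}&\geq1-Cc^{-s}\delta^*(\alg,P,n)-1/n&&\textnormal{for all $\alg$, all $c$, and all $P\in\cP_c$},\label{eq:poly_noise}\\
\PP{\That=1}&\geq1-C\delta^{(s)}(\alg,P,n)-1/n&&\textnormal{for all $\alg$ and all $P$}.\label{eq:poly_robust}
\end{align}
\end{theorem}

\noindent The test is constructed in Appendix~\ref{app:poly}, with $s$ of order $(1-1/\kappa)^{-2}\log\{12/(\alpha\delta)\}$. The degree of the polynomial must grow as $\delta\to0$, even for the algorithm that ignores its data.

\begin{proposition}\label{prop:calls}
For every $\kappa>0$ and every integer $k\geq1$ there is a $\delta>0$ with the following property. Let $\alg$ always return the zero function, and let $P_n$ be uniform on $\mathcal{X}_n\times[K]$, where $|\mathcal{X}_n|=n^3$. Any valid black-box tests using $N_\ell\leq\kappa n$ labels, any number of unlabeled points and $o(n^k)$ calls have power at most $2\alpha+o(1)$ at $(\alg,P_n,n)$.
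\end{proposition}

\noindent This is proved in Appendix~\ref{app:props}.

\subsection{The role of label noise}

The bound~\eqref{eq:poly_robust} replaces the condition on $P$ by a condition on $\alg$. If we want power for every stable algorithm, then the condition on $P$ is unavoidable.

\begin{proposition}\label{prop:noise}
Fix $\alpha,\delta\in(0,1)$ and $\kappa>0$. Suppose that $P_X$ has no atoms and that $P\notin\cP_c$ for every $c>0$. There are algorithms $\alg_n$ with $\delta^*(\alg_n,P,n)\to0$ at which any valid tests using $N_\ell\leq\kappa n$ labels have power at most $\alpha(1-\delta)^{-\kappa}+o(1)$. This holds even if the tests know $\alg_n$ and $P_X$.
\end{proposition}

\noindent The proof, in Appendix~\ref{app:props}, adapts the contamination argument of \citet{KB23}. With Theorem~\ref{thm:poly} it gives a dichotomy for each fixed $P$ with atomless features. If the conditional class probabilities are bounded below, any ratio $\kappa>1$ suffices for every sequence of algorithms with $\delta^*\to0$. If they are not, some such sequence costs as many labels as it would with real-valued responses.

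\subsection{Other targets for inference}

The proofs of Theorems~\ref{thm:upper} and~\ref{thm:poly} do not use the form of~\eqref{eq:f}. They apply to any $\{0,1\}$-valued function $f(Z_1,\dots,Z_n;U)$ that the test can evaluate, where $U$ is an independent auxiliary variable of which it holds $M$ independent copies. The mean $\E f$ then takes the place of $\delta^*$. So the same number of labels certifies that any observable event in a training experiment is rare.

One consequence is that $\delta^*$ need not be much smaller than $\delta$. Let $\Delta_n$ be the conditional probability of instability given the training set, when the deleted point is chosen at random. That is, $\Delta_n$ is the conditional mean of~\eqref{eq:f} given $Z_1,\dots,Z_n$, after a uniformly chosen training point has been moved to the last position. Thus $\E\Delta_n=\delta^*$.

\begin{corollary}\label{cor:gap}
Fix $\alpha\in(0,1)$, $0\leq\delta_0<\delta<1$ and $\kappa>1$. There are valid black-box tests of $(\eps,\delta)$-stability using $\lceil\kappa n\rceil$ labels, $O(n)$ unlabeled points and polynomially many calls, whose power tends to one along every sequence $(\alg_n,P_n)$ such that $P_n\in\cP_c$ for a fixed $c>0$ and $\PP{\Delta_n>\delta_0}\to0$.
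\end{corollary}

\begin{proof}
Let $U$ consist of $n$ independent triples, each made up of a uniform index to delete, a test feature and a seed. Let $B$ be the fraction of these triples that exhibit instability. Put $\delta'=(\delta-\delta_0)/2$ and $\widetilde f=\One{B>\delta_0+\delta'}$. Since $\delta^*=\E B\leq\delta_0+\delta'+\E\widetilde f$, a valid test of $\E\widetilde f\leq\delta'$ is a valid test of $(\eps,\delta)$-stability. By Hoeffding's inequality, $\E\widetilde f\leq\PP{\Delta_n>\delta_0}+e^{-2n\delta'^2}\to0$. Now apply Theorem~\ref{thm:poly} to $\widetilde f$ and $\delta'$.
\end{proof}

\noindent In particular, if $\Delta_n$ converges in probability to a constant, every $\delta$ above that constant can be certified.

\section{Discussion}

The cost found by \citet{KB23} has two parts, which separate in classification. The test must see about $n\log(1/\alpha)/\delta$ features, so that it finds the rare inputs that could destabilize the algorithm. With label noise, it needs only a constant multiple of $n$ labels, and Corollary~\ref{cor:threshold} identifies the constant. We close with two limitations.

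\subsection{Computation}

Our tests establish what is statistically possible, and are not practical as they stand. The sharp test makes exponentially many calls, and the polynomial test has a large degree and large constants. Proposition~\ref{prop:calls} shows that no fixed degree works for all $\delta$. We do not know the best degree, or how few calls suffice to reach the threshold $\kappa^*$.

\subsection{Individual algorithms}

The bound~\eqref{eq:KB} holds at every stable triple, whereas Theorem~\ref{thm:lower} exhibits particular hard triples. This difference is necessary. If an algorithm is stable under all labelings of typical features, as nearest neighbor rules are, it can be certified with no labels by applying the Binomial test to the maximum of~\eqref{eq:f} over labelings. It would be interesting to characterize the critical ratio of a given algorithm, and to find a single test that adapts to it.

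\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Comparing divergences}\label{app:div}

We use a pointwise comparison of the kind studied by \citet{SV16}. For every $a>0$,
\[
H_a(v\|w)=\sum_yw_y\,\phi_a(v_y/w_y),\qquad\textnormal{where }\ \phi_a(r)=a\int_1^r(r-z)z^{a-2}\,dz\geq0.
\]
If $w\in\cS_c$, then every $z$ in the range of integration satisfies $z\leq1/c$. Hence
\begin{equation}\label{eq:compare}
H_{a'}(v\|w)\leq\frac{a'}{a}\,c^{-(a'-a)}H_a(v\|w)\qquad\textnormal{for }0<a\leq a'.
\end{equation}
Taking $a=1$ gives the upper bound in~\eqref{eq:kappa_bounds}. The lower bound follows by letting $v\to w$, because $\phi_a(r)/\phi_1(r)\to a$ as $r\to1$. By the integral formula, $H_a(v\|w)/a$ is convex in $a$. So $\sup_{v,w}H_a/(aH_1)$ is convex and finite on $(1,\infty)$, and therefore $\kappa^*$ is continuous in $\theta$.

\subsection{Proof of Lemma~\ref{lem:step}}

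Put
\[
q=\frac1\theta,\qquad a=\frac{\theta}{\theta-1}=\frac1{1-q},\qquad b=\frac1{1+u}.
\]
For $v\in\cS$ and $w\in\cS_c$, the bound~\eqref{eq:compare} gives $H_1\leq(1+u)c^{-u}H_b\leq(e/c)^uH_b$. Thus $H_a\leq\kappa^*H_1\leq\kappa H_b$. The divergence between two laws in $\cQ$ is the average of the divergences between their $M$ conditional label distributions. Consequently
\begin{equation}\label{eq:Hab}
\rho H_a(Q\|W)\leq H_b(Q\|W)\qquad\textnormal{for all }Q\in\cQ,\ W\in\cQ_c.
\end{equation}

If $g\equiv0$, set $\Gamma g=0$. Otherwise define, on the compact set $\cQ\times\cQ_c$, the continuous functions
\[
B(Q,W)=\sum_{o\in\Omega}Q(o)^bW(o)^{1-b},\qquad
\Phi(Q,W)=\frac{\|g\|_{q,\Qb}\;B(Q,W)^{1/(1-b)}}{\E_{\Wb}[g]}.
\]
Both $B$ and the denominator are positive, since $\Wb$ has full support.

\paragraph{Step 1: $\Phi\leq1$.} By H\"older's inequality,
\[
\E_{\Qb}[g^q]\leq\Big(\E_{\Wb}\big[(\Qb/\Wb)^a\big]\Big)^{1/a}\big(\E_{\Wb}[g]\big)^q.
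\]
We have $\E_{\Wb}[(\Qb/\Wb)^a]=1+\rho(a-1)H_a(Q\|W)$ and $aq=a-1$. Therefore $\|g\|_{q,\Qb}\leq e^{\rho H_a(Q\|W)}\E_{\Wb}[g]$. Also $B=1-(1-b)H_b(Q\|W)$, so $B^{1/(1-b)}\leq e^{-H_b(Q\|W)}$. Now~\eqref{eq:Hab} gives $\Phi\leq1$.

\paragraph{Step 2: a least favorable pair.} Let $(Q_0,W_0)$ be the lexicographically first maximizer of $\Phi$, which is a Borel function of $g$. The maximum is positive, so $\E_{\Qb_0}[g^q]>0$. We claim that $Q_0$ has full support. If it did not, mixing it with a proportion $z$ of the uniform law on $\Omega$ would increase $B$ by at least a positive multiple of $z^b$ for small $z$, and change $\|g\|_{q,\Qb}$ by only $O(z)$. Since $b<1$, this would increase $\Phi$.

Let $r=Q_0/W_0$ and $B_0=B(Q_0,W_0)$, so that $B_0=\E_{W_0}[r^b]=\E_{Q_0}[r^{b-1}]$. Define
\begin{equation}\label{eq:Gamma}
\Gamma g(o)=\frac{\E_{\Wb_0}[g]}{B_0}\;r(o)^b.
\end{equation}

\paragraph{Step 3: first-order conditions.} The sets $\cQ$ and $\cQ_c$ are convex. For $W\in\cQ_c$, the derivative of $\log\Phi(Q_0,\cdot)$ at $W_0$ in the direction $W-W_0$ is
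\[
\frac{\E_W[r^b]}{B_0}-\frac{\E_{\Wb}[g]}{\E_{\Wb_0}[g]}.
\]
It is nonpositive, which is~\eqref{eq:step_mean}. For $Q\in\cQ$, put
\[
x=\frac{\E_{\Qb}[g^q]}{\E_{\Qb_0}[g^q]},\qquad y=\frac{\E_Q[r^{b-1}]}{B_0}.
\]
Since $b/(1-b)=1/u$, the derivative of $\log\Phi(\cdot,W_0)$ at $Q_0$ in the direction $Q-Q_0$ is $(x-1)/q+(y-1)/u$. It is nonpositive, so the inequality $z\leq e^{z-1}$ gives $x^{1/q}y^{1/u}\leq1$. Using $-bu=b-1$ and $1+1/u=1/(1-b)$, we obtain
\[
\|\Gamma g\|_{-u,Q}=\frac{\E_{\Wb_0}[g]}{B_0^{1/(1-b)}}\,y^{-1/u}
\ \geq\ \frac{\E_{\Wb_0}[g]}{B_0^{1/(1-b)}}\,x^{1/q}
=\frac{\|g\|_{q,\Qb}}{\Phi(Q_0,W_0)}.
\]
Step 1 now gives~\eqref{eq:step_reverse}. \qed

\subsection{Validity}

We may generate the pools as follows. Draw $(X_{i,m},Y_{i,m})$ i.i.d.\ from $P$, draw independent uniform positions $I_i$, and reveal only the labels $Y_i=Y_{i,I_i}$. This confirms that the $O_i$ are independent given $\cG$, with $Q_i(m,y)=M^{-1}P(Y=y\mid X=X_{i,m})$. Define the $\cG$-measurable quantity
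\[
\Delta=\E_{\omega\sim\Qb_1\otimes\cdots\otimes\Qb_N}[F(\omega)].
\]

\begin{lemma}\label{lem:pools}
We have $\E\Delta\leq\delta^*$. If $\delta^*>\delta$, then $\PP{\Delta<\delta/4}\leq\alpha/3$.
\end{lemma}

\begin{proof}
We use the blocking argument of \citet{Hoe63}. Let $p=\PP{\Binomial(N,\rho)\geq n}$. Since $\rho\geq n/N$, and $n$ is a median of $\Binomial(N,n/N)$, we have $p\geq1/2$.

Independently of everything else, retain each index in $[N]$ with probability $\rho$, conditionally on retaining at least $n$. Let $i_1<\dots<i_n$ be the first $n$ retained indices, and draw independent uniform shifts $\sigma_1,\dots,\sigma_n$ modulo $M$. For each $m\in[M]$, evaluate $f$ on the training points $(X_{i_j,m+\sigma_j},Y_{i_j,m+\sigma_j})$, $j\in[n]$, with the pair $(X'_m,\xi_m)$. Let $B$ be the sum of these $M$ indicators. They use disjoint data, so $B\sim\Binomial(M,\delta^*)$. For each $m$ the positions $m+\sigma_j$ are independent and uniform, so
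\[
\Delta=p\,\E[B/M\mid\cG].
\]
This proves the first claim. By the Markov and Jensen inequalities,
\[
\PP{\E[B\mid\cG]\leq M\delta^*/2}\leq2^{M\delta^*/2}\,\E[2^{-B}]=2^{M\delta^*/2}(1-\delta^*/2)^M\leq e^{-M\delta^*/8}.
\]
If $\delta^*>\delta$, the right side is at most $\alpha/3$, which proves the second claim.
\end{proof}

\begin{lemma}\label{lem:tensor}
Let $\Gamma$ be any measurable map satisfying~\eqref{eq:step_reverse} for some $\theta>1$ and $u>0$, and define $V_0$ by~\eqref{eq:recursion}. If $\delta^*>\delta$, then
\[
\PP{V_0<(\alpha/3)^{1/u}(\delta/4)^\theta}\leq2\alpha/3.
\]
\end{lemma}

\begin{proof}
Condition on $\cG$, and let $q=1/\theta$. For a fixed $h\in\Ob^{\,i}$, the quantity $V_i(h)$ is a function of $O_{i+1},\dots,O_N$. Norms without a second subscript refer to the law of the $O_j$. Applying~\eqref{eq:step_reverse} conditionally on $O_{i+1},\dots,O_N$ gives, for $h\in\Ob^{\,i-1}$,
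\[
\E\big[V_{i-1}(h)^{-u}\big]\leq\E\bigg[\Big(\sum_{o\in\Ob}\Qb_i(o)V_i(h,o)^q\Big)^{-u/q}\bigg].
\]
The reverse Minkowski inequality states that $\|\cdot\|_r$ is superadditive on nonnegative variables when $r<0$. Hence
\[
\|V_{i-1}(h)\|_{-u}^q\geq\Big\|\sum_o\Qb_i(o)V_i(h,o)^q\Big\|_{-u/q}\geq\sum_o\Qb_i(o)\,\|V_i(h,o)\|_{-u}^q.
\]
Iterate this for $i=1,\dots,N$. Since $V_N=F$ is fixed given $\cG$ and takes values in $[0,1]$,
\[
\|V_0\|_{-u}^q\geq\E_{\omega\sim\Qb_1\otimes\cdots\otimes\Qb_N}[F(\omega)^q]\geq\Delta.
\]
Write $\tau=(\alpha/3)^{1/u}(\delta/4)^\theta$. On the event $\Delta\geq\delta/4$, Markov's inequality gives
\[
\PP{V_0<\tau\mid\cG}\leq(\tau/\Delta^\theta)^u\leq\alpha/3.
\]
Lemma~\ref{lem:pools} completes the proof.
\end{proof}

\noindent Lemma~\ref{lem:tensor} shows that the pooled test satisfies~\eqref{eq:valid}.

\subsection{Power}

Suppose $P\in\cP_c$, so that every $Q_i$ lies in $\cQ_c$ almost surely. Applying~\eqref{eq:step_mean} conditionally on $\cG$ and $O_{i+1},\dots,O_N$ gives
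\[
\E[V_{i-1}(h)\mid\cG]\leq\sum_{o\in\Ob}\Qb_i(o)\,\E[V_i(h,o)\mid\cG].
\]
Iterating, $\E[V_0\mid\cG]\leq\Delta$. Thus $\PP{V_0\geq\tau}\leq\E\Delta/\tau\leq\delta^*/\tau$, which is the stated bound. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{A common construction}

Let $U$ be a random variable with finitely many values, and let $v(\cdot\mid U)\in\cS$ have mean $w\in\cS_c$. Let the feature be $X=(U^1,\dots,U^J)$, a vector of $J$ independent copies of $U$. We identify its finitely many values with distinct points of $\R^d$. Under $P$, the label has law $w$ and is independent of $X$, so $P\in\cP_c$. Under $P^j$, the label has conditional law $v(\cdot\mid U^j)$. All of these distributions have the same feature marginal and the same label marginal. Write $\Prob_j$ and $\E_j$ for sampling from $P^j$, and let
\[
L_j(m)=\sum_{i=1}^m\log\frac{v(Y_i\mid U_i^j)}{w_{Y_i}}\in[-\infty,\infty)
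\]
be the log-likelihood ratio of $P^j$ to $P$ on $m$ labeled points.

Given a threshold $t$, let $\alg$ return the constant function $1+\eps$ on datasets of size $n$ whose features lie in the support of $X$ and which satisfy $\max_jL_j(n)\geq t$. On all other datasets it returns zero. This algorithm is symmetric and deterministic. Put $p_n=\Prob_1\{L_1(n)\geq t\}$. Then
\begin{equation}\label{eq:two_instabilities}
\delta^*(\alg,P^j,n)\geq p_n\quad\textnormal{for every $j$},\qquad\delta^*(\alg,P,n)\leq Je^{-t}p_n,
\end{equation}
where the second bound follows from a union bound and a change of measure.

\begin{lemma}\label{lem:cover}
Suppose $p_n>\delta$, and let $\That$ be a valid test using $N$ labels, which may depend on $\alg$ and $P_X$. For $\ell>0$, put $\pi=\Prob_1\{L_1(N)\leq\log J-\ell\mid Y_1,\dots,Y_N\}$. Then
\[
\E_P[\That\pi]\leq\alpha+e^{-\ell/2}.
\]
\end{lemma}

\begin{proof}
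Let $\Lambda=J^{-1}\sum_je^{L_j(N)}\One{L_j(N)\leq\log J-\ell}$. The unlabeled data and the test's own randomness have the same law under $P$ and every $P^j$. So validity gives
\[
\E_P[\That\Lambda]\leq J^{-1}\sum_j\E_j[\That]\leq\alpha.
\]
Under $P$, the $J$ summands of $\Lambda$ are i.i.d.\ given the labels. Each is at most $Je^{-\ell}$. Each has conditional mean $\pi\leq1$, because the labels have the same law under $P$ and $P^1$. Hence $\E_P[(\Lambda-\pi)^2]\leq e^{-\ell}$, and the claim follows.
\end{proof}

\subsection{Proof of part (a)}

We may take $N=\lfloor\kappa n\rfloor$, since a test can ignore labels. Put $z_0=1/(\theta-1)$. Choose $v\in\cS$, $w\in\cS_c$ and $\kappa'>\kappa$ such that $D:=\KL(v\|w)>0$ and $H_{1+z_0}(v\|w)>\kappa'D$. The function
\[
\psi(z)=\sum_{y:\,v_y>0}v_y(v_y/w_y)^z-1
\]
is smooth and strictly convex on $\R$, with $\psi(0)=0$ and $\psi(z_0)=z_0H_{1+z_0}(v\|w)$. Let $x=\psi'(z_0)$ and $I=z_0x-\psi(z_0)>0$. Then
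\[
x-\kappa'D=\frac{I+\psi(z_0)}{z_0}-\kappa'D>\frac{I}{z_0}=(\theta-1)I.
\]
We can therefore choose $I'>I$ with
\begin{equation}\label{eq:slack}
x-\kappa'D+I>\theta I'.
\end{equation}
Set
\[
\lambda=\frac{\log(1/\delta_n)}{I'},\qquad\eta=\frac\lambda n,\qquad J=\big\lceil e^{\kappa'\lambda D}\big\rceil,\qquad t=\lambda x.
\]
By assumption $\lambda\to\infty$ and $\eta\to0$. Let $U$ be Bernoulli$(\eta)$, and let
\[
v(\cdot\mid1)=v,\qquad v(\cdot\mid0)=\frac{w-\eta v}{1-\eta}.
\]
For large $n$ both are probability vectors, and the mean of $v(\cdot\mid U)$ is $w$.

The ratios $v(y\mid0)/w_y$ are $1+O(\eta)$ and have mean one under $w$. By a Taylor expansion, under $P^1$ each summand of $L_1$ has mean $\eta D+O(\eta^2)$, variance $O(\eta)$, and moment generating function $1+\eta\psi(z)+O(\eta^2)$ at each fixed $z$. In particular,
\[
\lambda^{-1}\log\E_1e^{zL_1(n)}\to\psi(z)\qquad\textnormal{for every }z\in\R.
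\]
When such a limit is finite, differentiable and strictly convex, the G\"artner--Ellis theorem \citep[Theorem 2.3.6]{DZ98} gives $\lambda^{-1}\log\Prob_1\{L_1(n)\geq\lambda\psi'(z_0)\}\to\psi(z_0)-z_0\psi'(z_0)$ for each $z_0>0$. Thus $p_n=e^{-\lambda(I+o(1))}$. For large $n$ we obtain $p_n>e^{-\lambda I'}=\delta_n$, and by~\eqref{eq:two_instabilities} and~\eqref{eq:slack},
\[
\delta^*(\alg,P,n)\leq e^{-\lambda(x-\kappa'D+I+o(1))}\leq e^{-\lambda\theta I'}=\delta_n^\theta.
\]

Finally, under $P^1$ the variable $L_1(N)$ has mean $\lambda(\kappa D+o(1))$ and variance $O(\lambda)$. Take $\ell=\sqrt\lambda$ in Lemma~\ref{lem:cover}. Since $\kappa'>\kappa$, Chebyshev's inequality gives
\[
\E_P[\pi]=\Prob_1\{L_1(N)\leq\log J-\ell\}\to1.
\]
Hence $\E_P[\That]\leq\E_P[\That\pi]+\E_P[1-\pi]\leq\alpha+o(1)$. \qed

\subsection{Proof of part (b)}

Take $N=n$ and let $w$ be uniform. Let $U$ equal $0$ with probability $1/2$, and otherwise be uniform on $[K]$. Let $v(\cdot\mid0)=w$, and let $v(\cdot\mid y)$ be the point mass at $y$. Under $P^1$ we have $L_1(n)=B\log K$, where $B=\#\{i:U_i^1\neq0\}$ is $\Binomial(n,1/2)$ and is independent of the labels.

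Let $k_n$ be the largest integer with $\PP{B\geq k_n}>\delta$, and let $m_n=\lceil n^{1/4}\rceil$. For large $n$, set
\[
t=k_n\log K,\qquad J=K^{k_n-m_n},\qquad\ell=m_n\log K.
\]
Then $p_n>\delta$, and~\eqref{eq:two_instabilities} gives $\delta^*(\alg,P,n)\leq K^{-m_n}\to0$. In Lemma~\ref{lem:cover}, $\pi$ is the constant $\PP{B\leq k_n-2m_n}$. We have $\PP{B\leq k_n}\geq1-\delta$, and every atom of $B$ has mass $O(n^{-1/2})$. So $\pi\geq1-\delta-o(1)$, and the result follows. \qed

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

We keep the pools and the function $F$ from Section~\ref{sec:test}, and set
\[
\gamma=1-\rho,\qquad q=\gamma/4,\qquad\beta=e^{-\gamma/2},\qquad\tau=(\alpha\delta/12)^{1/q},\qquad s=\left\lceil\frac2\gamma\log\frac4\tau\right\rceil.
\]
In particular, $\beta^{s}\leq\tau/4$.

\subsection{The test}

Let $A_1,\dots,A_N$ be i.i.d.\ Bernoulli$(\rho)$, independent of the data. The \emph{random continuation} of $h\in\Ob^{\,i}$ is the string $\omega\in\Ob^N$ that starts with $h$ and, for $j>i$, has $\omega_j=O_j$ if $A_j=1$ and $\omega_j=*$ otherwise. Put $S^{-1}\equiv0$, and for $k\geq0$ define
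\begin{equation}\label{eq:Sk}
S^k(h)=\E_A\Big[\max\Big\{F(\omega),\ \max_{i<j\leq N}\ \max_{o\in\Omega}\ S^{k-1}(\omega_{<j},o)\Big\}\Big],
\end{equation}
where an empty maximum is zero. Thus $S^k$ allows up to $k$ insertions of a pool point with a chosen label. All of these quantities lie in $[0,1]$.

We estimate $S^s(\varnothing)$ by nested Monte Carlo. To estimate $S^k(h)$, draw $R$ independent continuations and average the integrand in~\eqref{eq:Sk}, replacing each value of $S^{k-1}$ by a fresh recursive estimate when $k\geq1$. Call the final result $\widehat S$, and return $\That=\mathbf{1}\{\widehat S<\tau/2\}$.

There are at most $(2RNMK)^s$ invocations of this routine. Consider one of them, and condition on the data and on its argument $h$. By Hoeffding's inequality, the average of its $R$ exact integrands differs from $S^k(h)$ by more than $\tau/\{4(s+1)\}$ with probability at most $2\exp[-R\tau^2/\{8(s+1)^2\}]$. Averages and maxima do not amplify uniform errors, so these errors add across the $s+1$ levels. Take $R=\lceil C_0\log n\rceil$, with $C_0$ large enough in terms of $(\alpha,\delta,\kappa,K)$. A union bound then gives
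\begin{equation}\label{eq:MC}
\PP{|\widehat S-S^s(\varnothing)|>\tau/4}\leq\frac{\alpha}{3n}.
\end{equation}
The number of calls to $\alg$ is at most $2MR(2RNMK)^s$, which satisfies the stated bound.

\subsection{Validity}

We compare $S^s$ with the recursion~\eqref{eq:recursion} for the simpler map
\[
\Gamma^\circ g(o)=\max\Big\{\rho g(o)+\gamma g(*),\ \beta\max_{o'\in\Omega}g(o')\Big\}.
\]

\begin{lemma}\label{lem:simple}
For every $g:\Ob\to[0,\infty)$ and $Q\in\cQ$, we have $\|\Gamma^\circ g\|_{-q,Q}\geq\|g\|_{q,\Qb}$.
\end{lemma}

\begin{proof}
Let $m=\max_\Omega g$. Suppose first that $m\geq2g(*)$. Since $1-2^{-q}\geq q/2$,
\[
\E_{\Qb}[g^q]\leq m^q\{1-\gamma(1-2^{-q})\}\leq(\beta m)^q,
\]
and the claim holds because $\Gamma^\circ g\geq\beta m$.

Otherwise, rescale so that $g(*)=1$ and $g\leq2$. Put $\nu=(1-q)/(1+q)$, so that $\rho\leq1-\gamma/2\leq\nu<1$. For $x\in[0,1]$ we have $\rho x+\gamma\geq x^\rho\geq x^\nu$. For $x\in[1,2]$ we have $\rho x+\gamma\leq x^\nu$ by concavity, since $2^\nu\geq2\cdot2^{-\gamma/2}\geq2-\gamma=2\rho+\gamma$. The function
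\[
\chi(x)=(\rho x+\gamma)^{-q}+\rho x^q+\gamma
\]
has derivative $q\rho\{(x^\nu)^{-1-q}-(\rho x+\gamma)^{-1-q}\}$. It therefore increases on $[0,1]$ and decreases on $[1,2]$, so $\chi\leq\chi(1)=2$ on $[0,2]$. Averaging over $Q$ gives
\[
\E_Q[(\rho g+\gamma)^{-q}]+\E_{\Qb}[g^q]\leq2.
\]
The product of these two terms is thus at most one. Hence $\|\rho g+\gamma\|_{-q,Q}\geq\|g\|_{q,\Qb}$, and the claim holds because $\Gamma^\circ g\geq\rho g+\gamma$.
\end{proof}

Let $V^\circ(h)\in[0,1]$ be defined by~\eqref{eq:recursion} with $\Gamma^\circ$ in place of $\Gamma$, for strings $h$ of every length. Suppose $\delta^*>\delta$. Lemma~\ref{lem:tensor}, with $u=q$ and $\theta=1/q$, gives $\PP{V^\circ(\varnothing)<\tau}\leq2\alpha/3$.

For $h\in\Ob^{\,i}$ we claim that
\[
V^\circ(h)\leq\E_A\Big[\max\Big\{F(\omega),\ \beta\max_{i<j\leq N}\max_{o\in\Omega}V^\circ(\omega_{<j},o)\Big\}\Big].
\]
This is an equality at $i=N$. For $i<N$, the right side is at least $\beta\max_oV^\circ(h,o)$, by taking $j=i+1$. By backward induction it is also at least $\rho V^\circ(h,O_{i+1})+\gamma V^\circ(h,*)$. This proves the claim.

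Starting from $V^\circ\leq1=S^{-1}+\beta^0$, the claim and induction on $k$ give $V^\circ\leq S^k+\beta^{k+1}$. So $V^\circ(\varnothing)\geq\tau$ implies $S^s(\varnothing)\geq3\tau/4$. Together with~\eqref{eq:MC}, this gives $\Prob\{\That=1\}\leq\alpha$.

\subsection{Proof of~\eqref{eq:poly_noise}}

The maximum in~\eqref{eq:Sk} ranges over order $n$ insertions, and the task is to avoid paying a factor of $n$ for it. Let $\omega$ be the random continuation of the empty string. Put
\[
G^k_i=\max\Big\{F(\omega),\ \max_{i<j\leq N}\max_{o\in\Omega}S^{k-1}(\omega_{<j},o)\Big\},\qquad e_k=\E[(G^k_0)^2],
\]
where the expectation is over all randomness. The string $\omega$ selects labeled points independently of their values, so $e_0\leq\E F(\omega)\leq\delta^*$. We will show that
\begin{equation}\label{eq:ek}
e_{k+1}\leq\frac{30M}{c\rho\gamma}\,e_k.
\end{equation}

Fix $k\geq0$ and write $G_i=G_i^k$, which is nonincreasing in $i$. Let $\cF_i$ be generated by $\cG$, all of $O_1,\dots,O_N$, and $A_1,\dots,A_i$. Then
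\[
S_i:=S^k(\omega_{\leq i})=\E[G_i\mid\cF_i]\leq\E[G_0\mid\cF_i].
\]
By Doob's inequality, $S_{\max}=\max_{0\leq i\leq N}S_i$ satisfies $\E S_{\max}^2\leq4e_k$. Expanding the squares and using the tower property,
\begin{align}
\E\sum_{i=1}^N(S_i-S_{i-1})^2&=\E S_N^2-\E S_0^2+2\,\E\sum_{i=1}^NS_{i-1}(G_{i-1}-G_i)\notag\\
&\leq e_k+2\,\E[S_{\max}G_0]\ \leq\ 5e_k.\label{eq:QV}
\end{align}

For $o\in\Omega$, let $d_i(o)=S^k(\omega_{<i},o)-S^k(\omega_{<i},*)$. Since $S_i=S^k(\omega_{<i},*)+A_id_i(O_i)$,
\[
\E[(S_i-S_{i-1})^2\mid\cF_{i-1}]\geq\operatorname{Var}(S_i\mid\cF_{i-1})=\rho\gamma\,d_i(O_i)^2.
\]
The function $d_i$ is determined by $\cG$, $(A_j)_{j<i}$ and $(O_j)_{j\neq i}$. Given these, $O_i$ has law $Q_i$, which puts mass at least $c/M$ on every point of $\Omega$. With~\eqref{eq:QV}, this gives
\[
\E\sum_{i=1}^N\max_od_i(o)^2\leq\frac Mc\,\E\sum_{i=1}^Nd_i(O_i)^2\leq\frac{5M}{c\rho\gamma}\,e_k.
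\]
Finally, $F(\omega)=S_N$ and $S^k(\omega_{<i},o)=S_i-A_id_i(O_i)+d_i(o)$. Hence
\[
G_0^{k+1}\leq S_{\max}+2\Big(\sum_{i=1}^N\max_od_i(o)^2\Big)^{1/2}.
\]
So $\sqrt{e_{k+1}}\leq\big(2+2\sqrt{5M/(c\rho\gamma)}\big)\sqrt{e_k}$. Since $M/(c\rho\gamma)\geq4$ and $(1+2\sqrt5)^2<30$, this proves~\eqref{eq:ek}.

By Jensen's inequality, $\E[S^s(\varnothing)^2]\leq e_s$. Markov's inequality and~\eqref{eq:MC} now give
\[
\PP{\That=0}\leq\PP{S^s(\varnothing)\geq\tau/4}+\frac1n\leq\frac{16}{\tau^2}\left(\frac{30M}{c\rho\gamma}\right)^s\delta^*+\frac1n.
\]

\subsection{Proof of~\eqref{eq:poly_robust}}

Let $\cG^+$ be generated by $\cG$ and the true labels $Y_{i,m}$ of all pool points, and let $\Omega_i^+=\{(m,Y_{i,m}):m\in[M]\}$. Given $\cG^+$, the $O_i$ are independent, and $O_i$ is uniform on $\Omega_i^+$. Let $F^+(\omega)$ be the maximum of $F$ over strings obtained by changing at most $s$ labels in $\omega$. Define $S^{k,+}$ as in~\eqref{eq:Sk}, with $F^+$ in place of $F$ and with $o$ restricted to $\Omega_j^+$.

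For a string $h$, let $h^+$ be obtained by replacing all of its labels by the true ones. If $0\leq k\leq s$ and $h$ has at most $s-k$ incorrect labels, then $S^k(h)\leq S^{k,+}(h^+)$. This follows by induction on $k$, because a random continuation adds no incorrect label and an insertion adds at most one. In particular, $S^s(\varnothing)\leq S^{s,+}(\varnothing)$.

Now repeat the proof of~\eqref{eq:ek} for $S^{k,+}$, with $\cG^+$ in place of $\cG$. Every point of $\Omega_i^+$ has conditional probability $1/M$, so the bound holds with $c$ replaced by $1$. The starting value is at most $\E F^+(\omega)\leq\delta^{(s)}$. The same final step gives~\eqref{eq:poly_robust}. \qed

\section{Proofs of Propositions~\ref{prop:calls} and~\ref{prop:noise}}\label{app:props}

In both proofs we may take $N_\ell=\lfloor\kappa n\rfloor$.

\subsection{Proof of Proposition~\ref{prop:calls}}

Let $\lambda=(\log2)/\kappa$, and choose $0<\delta<\PP{\operatorname{Poisson}(\lambda)\geq k}$. Draw a uniformly random function $\varphi:\mathcal{X}_n\to[K]$. Independently, draw a set $\cR$ that contains each point of $\mathcal{X}_n$ independently with probability $\lambda/n$. Under $P'$, let $X$ be uniform on $\mathcal{X}_n$ and let $Y=\varphi(X)$.

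Call a dataset a \emph{trigger} if it consists of $n$ points with distinct features in $\mathcal{X}_n$, all of its labels agree with $\varphi$, and at least $k$ of its features lie in $\cR$. Let $\alg'$ return $1+\eps$ on triggers and zero otherwise. Since $|\cR|/n^2\to\lambda$ in probability, $\delta^*(\alg',P',n)$ converges in probability to $\PP{\operatorname{Poisson}(\lambda)\geq k}$. Averaging over $(\varphi,\cR)$, a valid test therefore certifies $(\alg',P',n)$ with probability at most $\alpha+o(1)$.

Draw the data from $P'$, and let $E$ be the event that the labeled features are distinct and avoid $\cR$. Then $\Prob(E)\to e^{-\kappa\lambda}=1/2$. Given $E$, the data have the law of a sample from $P_n$ conditioned on having distinct labeled features, an event whose probability tends to one. Run the test on these data with the zero algorithm $\alg$. Given $E$, the data and the test's randomness, its queries are fixed, while $\varphi$ and $\cR$ keep their original laws outside the labeled features. A query with $j$ features outside the labeled sample is a trigger with probability at most
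\[
K^{-j}\binom jk(\lambda/n)^k\leq(\lambda/n)^k.
\]
With probability $1-o(1)$ none of the $o(n^k)$ queries is a trigger, and then the run with $\alg'$ is identical. If $p$ denotes the power at $(\alg,P_n,n)$, it follows that $p/2-o(1)\leq\alpha+o(1)$. \qed

\subsection{Proof of Proposition~\ref{prop:noise}}

Since there are finitely many labels, there is a label $y$ such that the set $\{x:P(y\mid x)\leq h\}$ has positive mass for every $h>0$. Let $h_n\to0$ slowly enough that, at $h=h_n$, this mass is at least $r_n:=1/(n\sqrt{h_n})$ for large $n$. Since $P_X$ has no atoms, the set has a subset $\cR_n$ of mass exactly $r_n$. Let $\alg_n$ return $1+\eps$ on datasets of size $n$ that contain a point of $\cR_n\times\{y\}$, and zero otherwise. Then
\[
\delta^*(\alg_n,P,n)\leq nr_nh_n=\sqrt{h_n}\to0.
\]

Fix $\lambda>-\log(1-\delta)$, and put $\eta_n=\lambda\sqrt{h_n}$. Obtain $P'$ from $P$ by resetting the label to $y$ with probability $\eta_n$ whenever $X\in\cR_n$. Then $P'_X=P_X$, and $\delta^*(\alg_n,P',n)\geq1-(1-\lambda/n)^n>\delta$. Let $B\sim\Binomial(N_\ell,r_n)$ count the labeled features in $\cR_n$. Considering the event that no label is reset, validity gives
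\[
\alpha\geq\E_{P'}[\That]\geq\E_P\big[\That\,(1-\eta_n)^B\big].
\]
The variable $\eta_nB$ has mean tending to $\kappa\lambda$ and variance tending to zero. So $(1-\eta_n)^B\to e^{-\kappa\lambda}$ in probability, and $\limsup_n\E_P[\That]\leq\alpha e^{\kappa\lambda}$. The algorithms $\alg_n$ do not depend on $\lambda$, so we may let $\lambda$ decrease to $-\log(1-\delta)$. \qed

\end{document}
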